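# LIMIT LAWS OF CONVEX STOCHASTIC PROGRAMS WITH FEW ESTIMATED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We ask which distributions arise as limits of the normalized error in the optimal value when a convex stochastic program is replaced by its sample mean approximation. The programs have compact domains, satisfy the Slater condition, and have convex integrands whose values and Lipschitz constants are square integrable. The numbers of variables and of deterministic constraints are unrestricted. If one constraint is estimated, the mean of the limit law is at most $\sqrt{2/(\pi-2)}$ times its standard deviation, and this constant is attained. If two constraints are estimated, there is no such bound, and the limit laws are weakly dense among all distributions on the line. Their closure in total variation consists exactly of the laws that are absolutely continuous away from zero. The approximating programs are linear and come from a construction related to Nikodym sets.

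Keywords: Stochastic programming, optimal value, asymptotic distribution, asymptotic bias, Lagrange multipliers, Gaussian games, Nikodym sets.

## 1. Introduction

Consider the convex program

$$(\mathbf P_0)\qquad \text{minimize } f_0(x),\quad x\in S,\qquad \text{subject to } f_i(x)\le 0,\quad i=1,\dots,r,$$

where $S\subset\mathbb R^k$ and $f_i(x)=E\{g_i(x,\omega)\}$. An iid sample $\omega_1,\dots,\omega_n$ gives the estimates $\psi_{in}(x)=n^{-1}\sum_j g_i(x,\omega_j)$ and the program

$$(\hat{\mathbf P}_n)\qquad \text{minimize } \psi_{0n}(x),\quad x\in S,\qquad \text{subject to } \psi_{in}(x)\le 0,\quad i=1,\dots,r.$$

Constraints that are known exactly are included in $S$, so $r$ counts the *estimated* constraints. Let $\varphi_0$ and $\hat\varphi_n$ be the two optimal values. Under assumptions recalled in section 2, Shapiro [13, theorem 3.5] proved that

$$n^{1/2}(\hat\varphi_n-\varphi_0)\xrightarrow{D}V=\min_{x\in S^*}\max_{\lambda\in\Lambda}\Big\{Z_0(x)+\sum_{i=1}^r\lambda_iZ_i(x)\Big\}.\tag{1.1}$$

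Here $S^*$ and $\Lambda$ are the sets of optimal solutions and Lagrange multipliers of $(\mathbf P_0)$, and $(Z_0,\dots,Z_r)$ is the centered Gaussian process with the covariance of $(g_0,\dots,g_r)$.

We study the inverse question. Which distributions does formula (1.1) produce, and how does the answer depend on $r$?

For $r=0$ the sample optimal value is biased downward, a fact that underlies the statistical lower bounds of [7,12]. Estimated constraints can reverse the bias, but one might expect a few constraints to do so only to a limited extent. For each fixed $x$ the maximum in (1.1) involves just $r+1$ Gaussian variables, and minimizing over $x$ can only lower it. This suggests that the mean of $V$ is bounded by a multiple of its standard deviation, with a factor depending on $r$ alone.

We show that this is true for $r=1$ and false for $r=2$. With suprema taken over all programs satisfying the assumptions of section 2, in any number of variables, we obtain the following values.

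| | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| $\sup EV/\operatorname{sd}(V)$ | $0$ | $\sqrt{2/(\pi-2)}=1.32\ldots$ | $\infty$ |
| $\lim_{c\downarrow1}\sup\operatorname{Prob}\{1\le V\le c\}$ | $0$ | $1/2$ | $1$ |

More generally, two estimated constraints suffice to approximate any prescribed law in the weak topology. For example, there is a linear program with two estimated constraints for which, at all large $n$, the error $n^{1/2}(\hat\varphi_n-\varphi_0)$ lies between $0.99$ and $1.01$ with probability at least $0.99$.

Work following [13] has extended the direct theory, for instance to minimax problems [8,14] and to less regular integrands [6,10]. Values of games with random payoff matrices are studied in [3]. Concerning the possible laws, the case $r=0$ is governed by the inequalities of Ehrhard [4] and Borell [1]. When $k$ and $r$ are both unbounded, density can be deduced from the representation of continuous piecewise linear functions as differences of convex ones [9], using one constraint for each piece of the convex part. We know of no earlier treatment of a fixed positive $r$.

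Section 2 reduces (1.1) to a finite dimensional game. Section 3 treats two constraints. Section 4 treats at most one constraint and determines all pairs $(k,r)$ for which the limit laws are dense. The longer proofs are in the appendix.

Throughout, $\zeta$ is a standard Gaussian vector in $\mathbb R^d$, $\chi_d$ is a variable distributed as its Euclidean norm $\|\zeta\|$, and $\Phi$ is the standard normal distribution function. "Homogeneous" means positively homogeneous of degree one. The unit sphere carries its uniform probability measure.

## 2. General framework

We call the program $(\mathbf P_0)$ *admissible* if:

(a) The set $S$ is nonempty, compact and convex, each $g_i(\cdot,\omega)$ is convex on $\mathbb R^k$, and each $g_i(x,\cdot)$ is measurable.

(b) The variables $g_i(x,\cdot)$, $x\in S$, are square integrable, and each $g_i(\cdot,\omega)$ is Lipschitz on $S$ with a square integrable constant.

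(c) Some $x\in S$ satisfies $f_i(x)<0$ for $i=1,\dots,r$.

Under these assumptions (1.1) holds [13, section 3]. The sets $S^*$ and $\Lambda$ are nonempty, compact and convex, and

$$\lambda_i\ge0,\qquad \lambda_if_i(x)=0,\qquad x\in S^*,\ \lambda\in\Lambda,\ i=1,\dots,r.\tag{2.1}$$

For $r=0$ we regard $\Lambda$ as a single point.

Let $\mathscr L(k,r)$ be the set of laws of $V$ for admissible programs with at most $k$ variables and at most $r$ estimated constraints. The value $\infty$ means that the corresponding number is finite but unrestricted. Let $\mathscr M_d$ be the set of laws of products $\chi_dY$, where $Y$ is any real random variable independent of $\chi_d$.

**PROPOSITION 2.1**

Suppose that $(\mathbf P_0)$ is admissible and $d\ge(\dim S^*+1)(\dim\Lambda+1)$. Then $V$ is distributed as $v(\zeta)$, where

$$v(z)=\min_{x\in S^*}\max_{\lambda\in\Lambda}A(x,\lambda)\cdot z\tag{2.2}$$

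and $A:S^*\times\Lambda\to\mathbb R^d$ is affine in each argument. In particular, the law of $V$ belongs to $\mathscr M_d$.

*Proof*

On $S^*\times\Lambda$ put $\ell(x,\lambda,\omega)=g_0(x,\omega)+\sum_i\lambda_ig_i(x,\omega)-\varphi_0$. By (2.1) this function has mean zero and is convex in $x$. For $x,x'\in S^*$ and $t\in[0,1]$, the variable

$$t\ell(x,\lambda,\cdot)+(1-t)\ell(x',\lambda,\cdot)-\ell(tx+(1-t)x',\lambda,\cdot)$$

is nonnegative with mean zero, so it vanishes almost surely. Thus $\ell$, viewed as a map into $L^2$, is affine in each of $x$ and $\lambda$. Its values span a space of dimension at most $d$. Embed that space isometrically in $\mathbb R^d$ to obtain $A$.

The process $A(x,\lambda)\cdot\zeta$ has the covariance of the process in (1.1), which proves the first assertion. Finally, $v(\zeta)=\|\zeta\|\,v(\zeta/\|\zeta\|)$, and the two factors are independent. □

Every law in $\mathscr M_d$ is absolutely continuous on $\mathbb R\setminus\{0\}$. Since $\log\chi_d$ has a bounded density, there is also a constant $C_d$ such that

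$$\operatorname{Prob}\{t\le|\chi_dY|\le ct\}\le C_d\log c,\qquad t>0,\ c>1.\tag{2.3}$$

We now describe the programs used in our constructions. For a polytope $X\subset(\mathbb R^d)^3$ define

$$v_X(z)=\min_{(a,b,c)\in X}\{a\cdot z+|b\cdot z|+|c\cdot z|\}.\tag{2.4}$$

Let $\omega$ be uniform on $\{-1,1\}^d$, with sample mean $\bar\omega_n$. Take the variables $(a,b,c,s_1,s_2)\in X\times[0,R]^2$, with $R$ large, and the integrands

$$g_0=(a-b-c)\cdot\omega+2s_1+2s_2,\qquad g_1=b\cdot\omega-s_1,\qquad g_2=c\cdot\omega-s_2.\tag{2.5}$$

This is an admissible linear program with $\varphi_0=0$. Since $|t|=2t^+-t$, we have $\hat\varphi_n=v_X(\bar\omega_n)$. Hence $n^{1/2}\hat\varphi_n$ converges to $v_X(\zeta)$ in distribution and with all moments, and this limit law belongs to $\mathscr L(3d+2,2)$. If $b=0$ throughout $X$, the constraint $g_1$ can be omitted.

The reflected law belongs to $\mathscr L(3,\infty)$. To see this, minimize $s$ over $(x_1,x_2,s)\in[-1,1]^2\times[-R,R]$, with one constraint integrand

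$$-(a+x_1b+x_2c)\cdot\omega-s\tag{2.6}$$

for each vertex $(a,b,c)$ of $X$. This program is admissible, $\varphi_0=0$, and the minimax theorem gives $\hat\varphi_n=-v_X(\bar\omega_n)$.

## 3. Programs with two estimated constraints

The functions (2.4) are very special. Through every point $z$ passes an affine subspace of codimension at most three on which $v_X\le v_X(z)$. In particular, for $d\ge4$ they cannot approximate a norm uniformly on the sphere.

To approximate a norm in probability, we must arrange that these subspaces run mostly through a set of small measure. The sets of Nikodym [11], and their higher dimensional versions due to Falconer [5], have this kind of behavior. Convexity of $X$ imposes a further requirement, which we meet by putting the subspaces in a linear order. The following lemma says that a moving hyperplane can cross most points of a hemisphere exactly once, and can do so one small piece at a time.

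**LEMMA 3.1**

Let $d\ge2$ and $0<\epsilon<1$. There are vectors $u_0,\dots,u_M\in\mathbb R^d$, with $u_0=-u_M$, and compact, possibly empty, subsets $G_1,\dots,G_M$ of the unit sphere such that:

(i) For $z\in G_i$ we have $u_j\cdot z<0$ if $j<i$, and $u_j\cdot z>0$ if $j\ge i$.

(ii) Each $G_i$ has diameter at most $\epsilon$.

(iii) The union of the $G_i$ has measure greater than $1/2-\epsilon$.

The proof is in the appendix. It moves the hyperplane along a path built from partial sums of the Takagi series. A related property of the Takagi function, that almost all of its level sets are finite, is due to Buczolich [2].

A finite family of hyperplanes through the origin divides $\mathbb R^d$ into open *chambers*. We call $F:\mathbb R^d\to\mathbb R$ *piecewise linear* if it is linear on each chamber of some such family. Continuity is not required.

**THEOREM 3.2**

Let $d\ge2$, let $F$ be piecewise linear with gradients of norm at most $C$, and let $\epsilon>0$.

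(i) There is a polytope $X$ such that $|v_X(z)|\le5C\sqrt d\,\|z\|$ for all $z$, and

$$\operatorname{Prob}\{v_X(\zeta)=F(\zeta)\}>1-\epsilon.$$

(ii) There is a polytope $X$, with $b=0$ throughout $X$, such that

$$\operatorname{Prob}\{v_X(\zeta)=F(\zeta)\}>1/2-\epsilon.$$

*Proof*

Include the coordinate hyperplanes in the family defining $F$. Then $F_1(z)=F(z)+C\|z\|_1$ is linear and nonnegative on every chamber. The reflection of a chamber is a chamber, so for each chamber there are vectors $a,b$, of norm at most $2C\sqrt d$, such that on that chamber

$$F_1(\pm z)=\pm a\cdot z+b\cdot z,\qquad b\cdot z\ge0.\tag{3.1}$$

Apply lemma 3.1 with a parameter $\epsilon'$. Replace by the empty set each $G_i$ that is not contained in one chamber. The discarded sets lie within distance $\epsilon'$ of the hyperplanes. Thus, for small $\epsilon'$, the union $G$ of the remaining sets has measure greater than $(1-\epsilon)/2$. It is disjoint from $-G$, because $u_M\cdot z>0$ on $G$.

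If $G_i$ is nonempty, let $a_i,b_i$ be the vectors in (3.1) for its chamber. Otherwise put $a_i=b_i=0$. For $K>0$, let $X_1$ be the convex hull of the points

$$\Big(a_j,\ b_j+\frac{Kj}{M}u,\ -Ku\Big),\qquad j=1,\dots,M,\quad u\in\{u_{j-1},u_j\}.\tag{3.2}$$

Fix $z\in G_i$ and a sign $\sigma=\pm1$. On $X_1$ we have

$$\sigma a\cdot z+|b\cdot z|+|c\cdot z|\ \ge\ \sigma a\cdot z+b\cdot z+\frac iM\,c\cdot z.$$

The right side is linear in $(a,b,c)$. At the point (3.2) it equals

$$\sigma a_j\cdot z+b_j\cdot z+\frac KM(j-i)\,u\cdot z.\tag{3.3}$$

For $j=i$ this is $F_1(\sigma z)$. For $j\ne i$, lemma 3.1(i) gives $(j-i)\,u\cdot z>0$. By compactness these products have a positive lower bound, uniformly in $i,j,u$ and $z\in G_i$. Consequently, for large $K$, every value (3.3) is at least $F_1(\sigma z)$. Hence $v_{X_1}\ge F_1$ on $G\cup(-G)$.

Conversely, for $z\in G_i$ the segment $[u_{i-1},u_i]$ contains a vector $u$ orthogonal to $z$. The corresponding point of $X_1$ gives

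$$v_{X_1}(\sigma z)\le\sigma a_i\cdot z+|b_i\cdot z|,\tag{3.4}$$

and the right side is $F_1(\sigma z)$. Thus $v_{X_1}=F_1$ on $G\cup(-G)$.

Since $u_0=-u_M$, every $z\in\mathbb R^d$ is orthogonal to a vector in one of the segments, so (3.4) holds for some $i$. Also $v_{X_1}(z)\ge\min_j a_j\cdot z$. Therefore $|v_{X_1}(z)|\le4C\sqrt d\,\|z\|$ everywhere, whatever the value of $K$. The polytope

$$X=X_1+\big([-C,C]^d\times\{0\}\times\{0\}\big)$$

satisfies $v_X(z)=v_{X_1}(z)-C\|z\|_1$. Homogeneity now gives (i).

For (ii), let $a_i$ instead be the gradient of $F$ on the chamber containing $G_i$, or zero if $G_i$ is empty. Take the convex hull of the points $(a_j+Kju/M,\,0,\,-Ku)$, with $j$ and $u$ as in (3.2). The same two estimates, with $\sigma=1$ and all $b_j=0$, give $v_X=F$ on $G$. □

For example, minimizing $s$ subject to $d$ independently estimated lower bounds with equal means and unit variances gives the limit $\max_i\zeta_i$. By theorem 3.2, two estimated constraints reproduce this variable exactly, outside an event of arbitrarily small probability.

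The next theorem, proved in the appendix, describes the resulting laws.

**THEOREM 3.3**

(i) For $d\ge2$, the law of any product $\chi_dY$ in $\mathscr M_d$ is a limit in total variation of limit laws of linear programs (2.5), which have $3d+2$ variables and two estimated constraints. If $Y$ is bounded, all moments can be made to converge as well.

(ii) For $2\le r\le\infty$, the weak closure of $\mathscr L(\infty,r)$ is the set of all probability laws on $\mathbb R$. Its closure in total variation is the set of probability laws that are absolutely continuous on $\mathbb R\setminus\{0\}$.

Passing to a closure is necessary here, because proposition 2.1 restricts each individual limit law.

We can also determine how fast the relative bias can grow with the number of variables. Let $B(k,r)$ be the supremum of $EV/\operatorname{sd}(V)$ over the laws in $\mathscr L(k,r)$ with positive variance. Put

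$$\beta_d=\frac{E\chi_d}{\operatorname{sd}(\chi_d)},$$

so that $\beta_d\sim\sqrt{2d}$ as $d\to\infty$.

**COROLLARY 3.4**

For finite $k\ge8$ and $r\ge2$,

$$\beta_{\lfloor(k-2)/3\rfloor}\le B(k,r)\le\beta_{(k+1)(r+1)}.$$

In particular, $B(k,r)$ has order $\sqrt k$ for each fixed $r\ge2$.

*Proof*

The lower bound is theorem 3.3(i) with $Y=1$. For the upper bound, use proposition 2.1 with $d=(k+1)(r+1)$. It gives a bounded $Y$ with $V$ distributed as $\chi_dY$, and hence $(EV)^2/EV^2\le(E\chi_d)^2/E\chi_d^2$. □

## 4. Programs with at most one estimated constraint

When $\Lambda$ is a point, the function (2.2) is concave. The relevant tool is then the Ehrhard–Borell inequality [1,4]; see also [15, section 3.2]. Write $\gamma$ for the law of $\zeta$. For closed convex sets $A,B$ of positive measure, and $\alpha,\beta>0$ with $\alpha+\beta\ge1$ and $|\alpha-\beta|\le1$, it states that

$$\Phi^{-1}(\gamma(\alpha A+\beta B))\ge\alpha\Phi^{-1}(\gamma(A))+\beta\Phi^{-1}(\gamma(B)).\tag{4.1}$$

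The following lemma collects direct consequences of (4.1), for which we claim no novelty. Its proof is in the appendix. Let $\mathscr Q$ be the set of nondecreasing concave functions $Q:\mathbb R\to\mathbb R$ such that $Q(cs)\ge cQ(s)$ for all $s\in\mathbb R$ and $c\ge1$.

**LEMMA 4.1**

(i) If $W:\mathbb R^d\to\mathbb R$ is concave and homogeneous, then $W(\zeta)$ is distributed as $Q(\zeta_1)$ for some $Q\in\mathscr Q$. Moreover,

$$E\{(W(\zeta)^+)^2\}\ge\pi\,[E\{W(\zeta)^+\}]^2,\tag{4.2}$$

$$\operatorname{Prob}\{t\le W(\zeta)\le ct\}\le\frac{\log c}{\sqrt{2\pi e}},\qquad t>0,\ c>1.\tag{4.3}$$

(ii) The weak closure of $\mathscr L(\infty,0)$ consists of the laws of $Q(\zeta_1)$ with $Q\in\mathscr Q$.

With one constraint, $v$ need not be concave or convex. However, wherever its even part is positive, that part is determined by a single concave function. This gives two sharp bounds.

**THEOREM 4.2**

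Suppose that $(\mathbf P_0)$ is admissible and $\dim\Lambda\le1$, as is always the case for $r\le1$. Then

$$EV\le\sqrt{\frac2{\pi-2}}\ \operatorname{sd}(V),\tag{4.4}$$

$$\operatorname{Prob}\{t\le V\le ct\}\le\frac12+\frac{\log c}{\sqrt{2\pi e}},\qquad t>0,\ c>1.\tag{4.5}$$

Equality in (4.4) is attained by a nondegenerate law in $\mathscr L(1,1)$. For every $t>0$ and $c>1$, the supremum of the probability in (4.5) over $\mathscr L(\infty,1)$ is at least $1/2$.

If instead $\dim S^*\le1$, then (4.4) and (4.5) hold for $-V$.

*Proof*

Use the representation (2.2). Let $\lambda^0,\lambda^1$ be the endpoints of $\Lambda$, possibly equal, and put

$$W_j(z)=\min_{x\in S^*}A(x,\lambda^j)\cdot z,\qquad j=0,1.$$

These functions are concave and homogeneous. They satisfy $W_j\le v$ and $W_j(z)+W_j(-z)\le0$. We claim that

$$v(z)>\max\{W_0(z),W_1(z)\}\quad\Longrightarrow\quad v(-z)\le-v(z).\tag{4.6}$$

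Let $x$ attain the minimum in (2.2). If $A(x,\lambda^j)\cdot z>A(x,\lambda^{1-j})\cdot z$ for some $j$, then $x$ is a local minimizer of the affine function $A(\cdot,\lambda^j)\cdot z$ on $S^*$. It is therefore a global minimizer, and $v(z)=W_j(z)$. Under the hypothesis of (4.6), both products must thus equal $v(z)$. Using the same $x$ at $-z$ proves the claim.

Put

$$H(z)=\tfrac12[v(z)+v(-z)],\qquad U(z)=W_0(z)+W_1(-z).$$

Then $U$ is concave and homogeneous, $U(z)+U(-z)\le0$, and $2H(z)\ge U(\pm z)$. If $H(z)>0$, then (4.6), applied at $z$ and at $-z$, gives $v(z)=W_i(z)$ and $v(-z)=W_j(-z)$ for some $i,j$. Necessarily $i\ne j$. It follows that

$$2H(z)^+=U(z)^++U(-z)^+,$$

where at most one term on the right is nonzero. Symmetry of $\zeta$ and (4.2) give

$$EV=EH(\zeta)\le E\{U(\zeta)^+\},$$

$$EV^2\ge E\{H(\zeta)^2\}\ge\tfrac12E\{(U(\zeta)^+)^2\}\ge\frac\pi2[E\{U(\zeta)^+\}]^2.$$

If $EV>0$, then $\operatorname{Var}(V)\ge(\pi/2-1)(EV)^2$, which is (4.4). If $EV\le0$, there is nothing to prove.

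Next let $D=\{z:t\le v(z)\le ct\}$, and let $D'$ be the part of $D$ on which $v>\max\{W_0,W_1\}$. By (4.6), $-D'$ is disjoint from $D$, so

$$\gamma(D)+\gamma(D')\le1.$$

Applying (4.3) to $W_0$ and $W_1$ gives

$$\gamma(D)-\gamma(D')\le\frac{2\log c}{\sqrt{2\pi e}}.$$

The sum of these inequalities is (4.5).

For equality in (4.4), take $S=[0,2]$, $g_0=2x-\omega$ and $g_1=\omega-x$, where $\omega$ is a fair random sign. Then $\hat\varphi_n=|\bar\omega_n|$ and $V$ is distributed as $|\zeta_1|$. For the assertion about $1/2$, apply theorem 3.2(ii) to the multiple of $\|z\|_1$ with mean $(t+ct)/2$ under $\gamma$. By the law of large numbers, this function lies in $[t,ct]$ with probability tending to one as $d\to\infty$.

Finally, the minimax theorem gives $-v(z)=\min_\lambda\max_x\{-A(x,\lambda)\cdot z\}$. The last assertion follows by exchanging the roles of $S^*$ and $\Lambda$. □

Together with (4.3) and the inequality $EV\le0$ for $r=0$, theorems 3.3 and 4.2 give the table in section 1. They also settle the question of density for every pair $(k,r)$.

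**THEOREM 4.3**

The set $\mathscr L(k,r)$ is weakly dense in the probability laws on $\mathbb R$ if and only if either $k=\infty$ and $r\ge2$, or $r=\infty$ and $k\ge3$.

*Proof*

Sufficiency follows from theorem 3.3 and the programs (2.6).

If $k$ and $r$ are both finite, proposition 2.1 and (2.3) exclude the unit mass at $1$ from the closure. If $r\le1$, it is excluded by (4.5).

It remains to consider $k\le2$. For programs with $\dim S^*\le1$, inequality (4.5) holds for $-V$. If $\dim S^*=2$ and $\lambda\in\Lambda$, the convex function $\sum_i\lambda_if_i$ vanishes on an open subset of $S$ by (2.1). It is therefore nonnegative on $S$, and the Slater condition forces $\lambda=0$. The law of $V$ then belongs to $\mathscr M_3$, so (2.3) applies. These two bounds exclude the unit mass at $-1$. □

All these results concern a fixed program as $n\to\infty$. The polytopes in section 3 have very many vertices and large coefficients, and we give no estimate of the sample size at which their limit laws become accurate. We have not determined the full closure of $\mathscr L(\infty,1)$, nor the order of $B(k,r)$ when both arguments grow.

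## Appendix

We shall use the following observation twice. If $\kappa_1,\dots,\kappa_m$ is an $\alpha/4$-net of the unit sphere, then unit vectors in the same chamber of the hyperplanes $\kappa_j^\perp$ are less than $\alpha$ apart. Indeed, if $\|y-y'\|\ge\alpha$, a net point within $\alpha/4$ of $(y-y')/\|y-y'\|$ has scalar products of opposite signs with $y$ and $y'$.

**Proof of lemma 3.1**

*Coordinates and parameters.* Write $z=(z',z_d)$ with $z'\in\mathbb R^{d-1}$. For $z'\ne0$, represent the ray through $z$ by

$$(y,h)=\big(z'/\|z'\|,\ z_d/\|z'\|\big).$$

For $z=\zeta$ the variables $y$ and $h$ are independent, and the density of $h$ is at most $E\|\zeta'\|/\sqrt{2\pi}\le\sqrt d$. Choose, in this order:

1. an integer $T$ with $\operatorname{Prob}\{|h|<Ty_1\}>1/2-\epsilon/4$;
2. unit vectors $\kappa_1,\dots,\kappa_m\in\mathbb R^{d-1}$ such that unit vectors in the same chamber are less than $\epsilon/(2T+4)$ apart;
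3. a number $\delta>0$ with $\operatorname{Prob}\{\min_j|\kappa_j\cdot y|<\delta\}<\epsilon/4$;
4. a number $\eta\in(0,\epsilon/8)$ with $\sqrt d\,(6T+1)\eta<\epsilon/4$.

*The path.* An interval $[i2^{-l},(i+1)2^{-l}]\subset[-T,T]$, with $i$ an integer, is said to be of *generation* $l$. For $l\ge1$ let $\rho_l$ equal $(-1)^i$ on its interior. Then $\int_0^t\rho_l$ lies in $[0,2^{-l}]$ and vanishes at integer $t$.

Integers $0=N_0<N_1<\dots<N_m=N$ will be chosen below. Put $j(l)=j$ for $N_{j-1}<l\le N_j$, let $e_1$ be the first coordinate vector of $\mathbb R^{d-1}$, and define

$$p_l(t)=te_1+\eta\sum_{\nu=1}^l\kappa_{j(\nu)}\int_0^t\rho_\nu,\qquad p=p_N.$$

On an interval $I$ of generation $l\le N$, the function $p_l$ has a constant derivative, denoted by $w(I)$. We have $\|w(I)\|\le1+\eta l$. Passing from an interval to one of its halves changes $w$ by a vector of norm $\eta$. Moreover, $\|p-p_l\|\le\eta2^{-l}$.

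For a unit vector $y$ put $q_y(t)=p(t)\cdot y$. Denoting length by $|\cdot|$, we obtain

$$|q_y(I)|\le\big(|w(I)\cdot y|+2\eta\big)|I|.\tag{1a}$$

Set

$$R_j=\sum_{N_{j-1}<l\le N_j}\rho_l,\qquad A_j=\frac{1+\eta N_{j-1}}{\eta\delta}.$$

Call an interval of generation $N_j$ *undecided* if $|R_j|\le A_j$ on its interior. On such an interval,

$$\|w(I)\|\le1+\eta N_{j-1}+\eta A_j,$$

a bound that does not depend on $N_j$. The total length of these intervals is $2T$ times the probability that a simple random walk lies in $[-A_j,A_j]$ at step $N_j-N_{j-1}$. It tends to zero as $N_j\to\infty$. We can therefore choose the $N_j$ successively so that $2^{-N}<\epsilon/4$ and, by (1a),

$$\sum_{I\text{ undecided}}|q_y(I)|\le\eta\quad\text{for every unit vector }y.\tag{2a}$$

*Most levels are crossed once.* Fix $y$ with $y_1>0$. Among the intervals of generation at most $N$ with $w(I)\cdot y\le0$, call the maximal ones *stopped*. No interval of generation zero is stopped, since there $w=e_1$. The parent of a stopped interval has $w\cdot y>0$, so a stopped interval satisfies $|w(I)\cdot y|\le\eta$. Stopped intervals do not overlap, and (1a) gives

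$$\sum_{I\text{ stopped}}|q_y(I)|\le6T\eta.\tag{3a}$$

Let $t_1<\dots<t_{M-1}$ be the endpoints of the intervals of generation $N$. Call $(y,h)$ *good* if:

- $|h|<Ty_1$ and $\min_j|\kappa_j\cdot y|\ge\delta$;
- $h$ lies outside the images under $q_y$ of all undecided and all stopped intervals;
- $h\ne q_y(t_i)$ for every $i$.

The good pairs form a Borel set. By (2a), (3a) and the choice of parameters, its probability exceeds $1/2-3\epsilon/4$.

Let $(y,h)$ be good. Since $q_y(\pm T)=\pm Ty_1$, the equation $q_y(t)=h$ has a root. Every root is interior to an interval of generation $N$ that lies in no stopped interval, so $q_y$ has positive slope there. A continuous piecewise affine function cannot cross a level upward at two consecutive roots. Hence the root is unique. If it lies in $(t_{i-1},t_i)$, give the pair the *label* $i$.

Define

$$u_0=(-e_1,0),\qquad u_j=(p(t_j),-1)\quad(0<j<M),\qquad u_M=(e_1,0).$$

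For $0<j<M$ we have $u_j\cdot(y,h)=q_y(t_j)-h$. Since also $y_1>0$, every pair with label $i$ satisfies the inequalities in (i).

*The label nearly determines the point.* Let $(y,h)$ have label $i$, and let $I$ be the interval of generation $N_j$ containing $[t_{i-1},t_i]$. It lies in no stopped interval, so

$$0<w(I)\cdot y\le1+\eta N_{j-1}+\eta R_j(I)\,\kappa_j\cdot y.$$

It is not undecided, so the last term has absolute value greater than $\eta A_j\delta=1+\eta N_{j-1}$. That term must therefore be positive. Thus the sign of $\kappa_j\cdot y$ is the sign of $R_j(I)$, which depends only on $i$ and $j$.

Consequently two pairs $(y,h)$ and $(y',h')$ with the same label satisfy $\|y-y'\|<\epsilon/(2T+4)$. Their roots differ by at most $2^{-N}$, and $\|p(t)-te_1\|\le\eta$. Hence

$$\|y-y'\|+|h-h'|\le(T+2)\|y-y'\|+2^{-N}+2\eta<\epsilon.$$

The pairs have norm at least one, so radial projection onto the unit sphere does not increase their distances. Finally, choose for $G_i$ compact subsets of the projected label sets, losing less than $\epsilon/4$ in total measure. They satisfy (i)–(iii). □

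**Proof of theorem 3.3**

(i) Put $\theta=\zeta/\|\zeta\|$. Since $d\ge2$, its law has no atoms, and $Y$ is distributed as $F(\theta)$ for some Borel function $F$ on the sphere. If $Y$ is bounded, take $F$ bounded.

By Lusin's theorem there is a compact set $E_m$, of measure greater than $1-1/m$, on which both $F$ and the indicator of $\{F=0\}$ are continuous. Choose a finite family of hyperplanes whose chambers have small diameter on the sphere. In each chamber $\Gamma$ meeting $E_m$, select $\theta_\Gamma\in\Gamma\cap E_m$ and put

$$F_m(z)=F(\theta_\Gamma)\,\theta_\Gamma\cdot z,\qquad z\in\Gamma.$$

Put $F_m=0$ elsewhere. If the chambers are small enough, then almost everywhere on $E_m$ we have $|F_m-F|\le1/m$, and $F_m=0$ wherever $F=0$.

Theorem 3.2(i) supplies functions $v_m$ of the form (2.4) with $\operatorname{Prob}\{v_m(\theta)\ne F_m(\theta)\}<1/m$. Thus $v_m(\theta)\to F(\theta)$ in probability, and

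$$\operatorname{Prob}\{F(\theta)=0,\ v_m(\theta)\ne0\}\to0.$$

The law of $\alpha\chi_d$ is continuous in total variation as a function of $\alpha\ne0$. Conditioning on $\theta$ and using bounded convergence, we find that the law of $v_m(\zeta)=\|\zeta\|v_m(\theta)$ converges in total variation to that of $\chi_dY$.

If $|F|\le C$, then $|v_m(\zeta)|\le5C\sqrt d\,\|\zeta\|$ for all $m$. Dominated convergence then gives convergence of all moments.

(ii) For any $Y$ independent of $\chi_d$, the law of $Y\chi_d/\sqrt d$ belongs to $\mathscr M_d$. It converges weakly to the law of $Y$ as $d\to\infty$, because $\chi_d/\sqrt d\to1$ in probability. If the law of $Y$ is absolutely continuous away from zero, the convergence holds in total variation: the mass at zero is unchanged, and dilations act continuously on $L^1(\mathbb R)$. Part (i) now gives both density assertions.

Conversely, all limit laws are absolutely continuous away from zero by proposition 2.1. This property is preserved by limits in total variation. □

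**Proof of lemma 4.1**

(i) Put

$$Q(s)=\sup\{t:\gamma(W\ge t)\ge\Phi(-s)\}.$$

Then $Q$ is nondecreasing, and $Q(\zeta_1)$ is distributed as $W(\zeta)$. The closed convex set $A_s=\{W\ge Q(s)\}$ has measure at least $\Phi(-s)$. By concavity and homogeneity, $W\ge\alpha Q(s)+\beta Q(s')$ on $\alpha A_s+\beta A_{s'}$. Hence, for the coefficients allowed in (4.1),

$$Q(\alpha s+\beta s')\ge\alpha Q(s)+\beta Q(s').$$

The case $\alpha+\beta=1$ gives concavity. The case $s=s'$, $\alpha=\beta=c/2$ gives $Q(cs)\ge cQ(s)$. Thus $Q\in\mathscr Q$.

In particular, $Q\le0$ on $(-\infty,0]$, and $w(s)=Q(s)^+/s$ is nondecreasing on $(0,\infty)$. Let $R$ have density $se^{-s^2/2}$ on $(0,\infty)$, so that $ER=\sqrt{\pi/2}$. Then $E\{W(\zeta)^+\}=Ew(R)/\sqrt{2\pi}$. Chebyshev's inequality for monotone functions and Jensen's inequality give

$$E\{(W(\zeta)^+)^2\}=\frac{E\{Rw(R)^2\}}{\sqrt{2\pi}}\ge\frac{ER\,[Ew(R)]^2}{\sqrt{2\pi}}=\tfrac12[Ew(R)]^2,$$

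which is (4.2).

If $\{s:t\le Q(s)\le ct\}$ is nonempty, it has a least element $s_0>0$. It is contained in $[s_0,cs_0]$, because $w$ is nondecreasing. Since $s\Phi'(s)\le1/\sqrt{2\pi e}$, integration gives (4.3).

(ii) For $r=0$ the function (2.2) is concave, so every law in $\mathscr L(\infty,0)$ has the stated form. Under weak convergence the functions $Q$ converge on a dense set. Being concave, they then converge locally uniformly, and the limit belongs to $\mathscr Q$.

Conversely, let $Q\in\mathscr Q$. At a point of differentiability, letting $c\downarrow1$ in $Q(cs)\ge cQ(s)$ gives $sQ'(s)\ge Q(s)$. Taking tangents at a countable dense set of such points, we obtain

$$Q(s)=\inf_i(\alpha_is-c_i),\qquad \alpha_i,c_i\ge0.$$

On $\mathbb R\times\mathbb R^d$, the function

$$(z_1,z')\mapsto\min_{i\le m}\big(\alpha_iz_1-c_i\|z'\|/\sqrt d\big)$$

is concave and homogeneous. It therefore equals $\min_{x\in S}x\cdot z$ for a compact convex set $S$. Its law at a standard Gaussian vector is the limit law of the program with $g_0=x\cdot\omega$ on $S$, where $\omega$ is uniform on $\{-1,1\}^{d+1}$. Letting first $d\to\infty$ and then $m\to\infty$ gives the law of $Q(\zeta_1)$. □
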